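# Two Controllers per Source: Sharp Exponents for Task-Space Complexity without Positive Spanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-space complexity counts the source tasks needed for zero-shot transfer with loss at most $\varepsilon$. Its known $\varepsilon^{-d}$ lower bound requires at least $d+1$ controllers per source. We ask what happens with two, when performance is smooth in the context but training may depend arbitrarily on the source. The worst-case exponent is exactly $7/4$ for $d=2$ and $5/2$ for $d=3$. Both values exceed what the volumes of the tolerance sets predict. The upper bound rests on a new one-sided version of the incidence theorem of Cohen, Pohoata and Zakharov.

## I. Introduction

A controller trained for one task often works on nearby tasks. Cho, Zhang, Du, Dong and Wu [1] measure this effect by a covering number. Each *source* $\theta$ in a context space $\Theta\subset\mathbb R^d$ has an *ensemble* of controllers. It *covers* a target if no member loses more than $\varepsilon$ there. The *task-space complexity* is the least number of sources that cover $\Theta$.

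They prove an upper bound of order $\varepsilon^{-d}$. Their matching lower bound needs the members' performance gradients to positively span $\mathbb R^d$, which takes at least $d+1$ members.

An ensemble of two is the first case in which members can disagree about where performance falls. Nearby sources may also receive unrelated controllers, since training depends on seeds and checkpoints. We therefore ask *how many sources are needed when each has two controllers and nothing relates the controllers of different sources*.

Let $\kappa(d,P)$ be the worst-case exponent of $1/\varepsilon$ for ensembles of at most $P$ controllers. Our contributions are the following.

1. **Sharp exponents.** We prove $\kappa(2,2)=7/4$ and $\kappa(3,2)=5/2$. For two context parameters, as in both experiments of [1], this completes the answer: one, two, and three or more controllers give exponents $1$, $7/4$ and $2$.
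2. **One-sided incidences.** We prove an incidence lower bound for discs that contain their base points only on the boundary. It also gives the sharp exponent of the minimal distance problem for rays in the plane.
3. **Hard tracking problems.** Set-point tracking on a cube gives $\kappa(d,P)\ge d-(d+1-P)2^{-P}$ for $P\le d+1$.
4. **Source selection.** Drawing uncovered sources at random attains the upper bound and trains only the sources that are kept.

For two controllers and $d\ge4$ our bounds do not meet, unless the two gradients are parallel.

## II. Related Work

**Coverings of Control Tasks.** Modi et al. [2] cover contexts by balls whose radius comes from model smoothness. Preiss and Sukhatme [3] study suboptimal coverings of LQR families, with controllers chosen freely. The bounds of [1] compare tolerance sets with balls. With two controllers the tolerance sets are thin, and their relative positions determine the exponent.

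**The Minimal Distance Problem.** Consider $N$ points in the unit square, each with a line through it that stays $\delta$ away from the other points. Cohen, Pohoata and Zakharov [4] proved $N\le\delta^{-3/2-o(1)}$ and deduced a bound for Heilbronn's triangle problem. Pohoata [5], building on [6], showed that this exponent is sharp. Maldague, Wang and Zakharov [7] obtained a power saving for lines in $\mathbb R^3$.

These upper bounds concern whole lines. A tolerance set may extend to only one side of its source, and an incidence on the other side gives no coverage. The lower bounds assign lines only to the chosen points, whereas a library may use any source in $\Theta$.

**Techniques.** From [4] we take phase-space cells, uniform subsets, direction stability, and the scheme of an initial estimate followed by a high–low step. That scheme goes back to Roth [8]; see also [9]. The new ingredients are the treatment of the one-sided condition and the staircase argument for Theorem 1. We also use Behrend's digit construction [10], Dudley's projection to a sphere [11], and Minty's parametrization [12]. The use of axis-parallel flats away from a product set resembles the Nikodym construction in [6].

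## III. Preliminaries

Let $J(\tilde\theta,\pi)$ be the performance of controller $\pi$ at context $\tilde\theta$, and let $\Pi(\theta)$ be the ensemble of source $\theta$. As in [1], the *signed divergence* is
$$D(\theta;\tilde\theta)=\max_{\pi\in\Pi(\theta)}\bigl(J(\theta,\pi)-J(\tilde\theta,\pi)\bigr).$$
The tolerance set of $\theta$ is $\{\tilde\theta\in\Theta:D(\theta;\tilde\theta)\le\varepsilon\}$, and $\mathsf{Comp}_\varepsilon$ is the least number of tolerance sets that cover $\Theta$. Unmarked norms are Euclidean.

**Assumption 1 (Smooth performance, arbitrary training).** The set $\Theta$ is compact and $1\le|\Pi(\theta)|\le P$. There are $r,L,\beta>0$ such that every $\theta\in\Theta$ and $\pi\in\Pi(\theta)$ have a vector $g_\pi$ with $\|g_\pi\|\le L$ and
$$|J(\theta+h,\pi)-J(\theta,\pi)-g_\pi\cdot h|\le\beta\|h\|^2/2$$
whenever $\theta+h\in\Theta$ and $\|h\|\le r$.

This is the smoothness condition of [1, Prop. 3(c)], with uniform constants and without positive spanning.

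**Definition 1 (Worst-case exponent).** Let $\kappa(d,P)$ be the supremum of
$$\limsup_{\varepsilon\to0}\frac{\log\mathsf{Comp}_\varepsilon}{\log(1/\varepsilon)}$$
over all instances that satisfy Assumption 1. Covering by balls gives $\kappa(d,P)\le d$.

We use one outside result, the large sieve inequality [13]. If the reals $\alpha_i$ are $\Delta$-separated modulo $2\pi$, then
$$\sum_i\Bigl|\sum_{0\le k<N}c_ke^{\mathrm ik\alpha_i}\Bigr|^2\le\Bigl(N+\frac{2\pi}{\Delta}\Bigr)\sum_k|c_k|^2. \tag{1}$$

## IV. One-Sided Incidences

Let $m=d-1\ge1$. Consider tuples $\omega=(x,y,s,u)$ with $x,s,u\in[-1,1]^m$ and $y\in[-1,1]$. Put
$$\phi(\omega,\omega')=y'-y-s\cdot(x'-x).$$

**Definition 2 (Reaching).** The tuple $\omega$ *reaches* $\omega'$ if
$$|\phi(\omega,\omega')|\le\delta\qquad\text{and}\qquad u\cdot(x'-x)+\|x'-x\|^2\le\delta. \tag{2}$$

Thus $(x',y')$ lies near a disc in the hyperplane of slope $s$, and $(x,y)$ lies on the boundary of that disc. We show that in every family $\Omega$ of at most $\delta^{-2d}$ tuples, some member reaches many members.

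### A. Cells and Entropies

Fix $\eta>0$, small in terms of $m$. Set
$$t=\lceil(4m+3)/\eta\rceil,\qquad K=\lceil4mt^2/\eta^2\rceil,\qquad R=\lceil K/\eta\rceil .$$
Fix an even integer $n\ge R/\eta^3$ and put $q=\lceil\delta^{-1/(n-2)}\rceil$, so that $q^{2-n}\le\delta$. Constants in $O(\cdot)$ depend only on $m$. The term $o(1)$ refers to $\delta\to0$ with these parameters fixed, uniformly in $\Omega$. We take $\delta$ small throughout.

Keeping a fraction at least $1/n$ of $\Omega$, we may assume that one integer $0\le w\le n/2$ satisfies, for all members,
$$\|u\|_\infty\le q^{-w},\qquad \|u\|_\infty>q^{-w-1}\ \text{ unless }w=n/2 .$$

Write $[x]_a=q^{-a}\lfloor q^ax\rfloor$, coordinatewise. For integers $a,b\ge0$ with $a+b\le n$, let $\mathcal X_a$ be the partition of $\Omega$ by $[x]_a$. Let $\mathcal C_{a,b}$ be the partition by
$$\bigl([x]_a,\ [s]_b,\ [\,y-[s]_b\cdot x\,]_{a+b}\bigr).$$

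We next make these partitions uniform. Let $M$ be the number of their joins and let $\Lambda_0=\log_2(2|\Omega|)=q^{o(1)}$. Keep a fraction at least $\Lambda_0^{-M}$ on which the original cell size in the $i$th join lies in one interval $[n_i,2n_i)$. Then repeatedly delete any cell with fewer than $n_i/(2M\Lambda_0^M)$ surviving members. The $i$th join has at most $|\Omega|/n_i$ relevant cells, so at most $|\Omega|/(2\Lambda_0^M)$ members are deleted in all.

We rename the remaining family $\Omega$. It is a fraction $q^{-o(1)}$ of the original. Let $H$ and $I$ denote entropy and mutual information in base $q$ under the uniform measure on $\Omega$. Every nonempty cell of every join $\mathcal P$ now has measure $q^{-H(\mathcal P)+o(1)}$. Put $F(a,b)=H(\mathcal C_{a,b})$.

Two facts follow directly from the definition of the cells.

- Members of one cell of $\mathcal C_{a,b}$ satisfy $|\phi|\le(m+1)q^{-a-b}$.
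- A set on which $[x]_a$ and $[s]_b$ are constant, and on which $|\phi|\le Aq^{-a-b}$ for all pairs, meets $O(A+1)$ cells.

Hence a cell of $\mathcal C_{a',b'}$ meets $O(1)$ cells of $\mathcal C_{a,b}$ if $a'\ge a$ and $b'\ge b$. Increasing $a$ or $b$ by one raises $F$ by at most $m+1+o(1)$. Also $F(0,0)=o(1)$, the partition $\mathcal C_{a+j,b}$ refines $\mathcal C_{a,b}$, and
$$F(a+j,b)-F(a,b)\le H(\mathcal X_{a+j}\mid\mathcal C_{a,b})+j. \tag{3}$$

A *state* is a pair $(a,b)$ with $a\ge w+2$, $b\ge0$ and $\ell:=n-a-b\ge0$. It is *active* if $a<n-w$. In an inactive state, all pairs in a cell satisfy the second inequality of (2), because its left side is at most $2mq^{-n}$.

### B. Local Estimates

Fix a state and a cell $C$ of $\mathcal C_{a,b}$, with uniform probability measure $\mu$. Let $X,S,Y$ be the fractional parts of $q^ax$, $q^bs$ and $q^{a+b}(y-[s]_b\cdot x)$, and let $Z=Y-S\cdot X$. On $C\times C$,
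$$\Phi:=q^{a+b}\phi=Y'-Z-S\cdot X'=(Z'-Z)+(S'-S)\cdot X'.$$
For $0\le j\le\ell$ define
$$F_j^{\to}=F(a+j,b)-F(a,b),\qquad F_j^{\uparrow}=F(a,b+j)-F(a,b),$$
$$e(j)=\Bigl(1+\frac m2\Bigr)j-\frac{F_j^{\to}+F_j^{\uparrow}}2 .$$
For $G\subseteq C\times C$ let $\chi_G(\lambda)=\iint_Ge^{\mathrm i\lambda\Phi}\,d\mu\,d\mu$.

**Lemma 1 (High frequencies).** If $G$ is a product set and $1\le j\le\ell$, then
$$\int_{q^{j-1}\le|\lambda|\le q^j}|\chi_G(\lambda)|\,d\lambda\le q^{e(j)+m}.$$

*Proof.* Put $\Lambda=q^j$. Round $S,Z,X',Y'$ down to multiples of $1/\Lambda$, and let $\Phi_0=Y_0'-Z_0-S_0\cdot X_0'$ be the rounded phase. Then $\Lambda(\Phi-\Phi_0)$ is a sum of $2m+2$ products of a function of $\omega$ and a function of $\omega'$, each bounded by one.

Expand $e^{\mathrm i\lambda(\Phi-\Phi_0)}$ in its power series. Since $|\lambda|\le\Lambda$, it suffices, up to a factor $e^{2m+2}$, to treat sums
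$$\sum f(S_0,Z_0)\,f'(X_0',Y_0')\,e^{\mathrm i\lambda\Phi_0},$$
where $|f|$ and $|f'|$ are bounded by the masses of the corresponding grid cubes.

A grid cube in $(S,Z)$ meets $O(1)$ cells of $\mathcal C_{a,b+j}$, and one in $(X,Y)$ meets one cell of $\mathcal C_{a+j,b}$. Hence
$$\|f\|_2^2\le q^{-F_j^\uparrow+o(1)},\qquad \|f'\|_2^2\le q^{-F_j^\to+o(1)}.$$
Sum first over $Z_0$ and $Y_0'$ to obtain vectors $f_\lambda(S_0)$ and $f'_\lambda(X_0')$. Parseval's identity gives $\int_{|\lambda|\le\Lambda}\|f_\lambda\|_2^2\,d\lambda\le2\pi\Lambda\|f\|_2^2$, and likewise for $f'$.

Applying (1) in each coordinate, with spacing $|\lambda|/\Lambda^2\ge1/(q\Lambda)$, shows that the matrix $(e^{-\mathrm i\lambda S_0\cdot X_0'})$ has norm at most $(8q\Lambda)^{m/2}$. Cauchy–Schwarz now bounds the integral by $q^{e(j)+m/2+o(1)}$. ∎

Fix $\psi\ge0$ with $\psi\ge1$ on $[-2m-2,2m+2]$ and $\psi(z)=\int\hat\psi(\lambda)e^{\mathrm i\lambda z}d\lambda$, where $\hat\psi$ is smooth and supported in $[-1,1]$. Define the normalized incidence count
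$$N_G(j)=q^j\iint_G\psi(q^j\Phi)\,d\mu\,d\mu=\int\hat\psi(q^{-j}\lambda)\chi_G(\lambda)\,d\lambda. \tag{4}$$

Suppose that a cell $A$ of $\mathcal C_{a,b+j}$ meets a cell $B\subseteq C$ of $\mathcal C_{a+j,b}$. Comparing with a common member gives
$$|\Phi|\le(2m+2)q^{-j}\quad\text{on }(A\cap C)\times B. \tag{5}$$

**Definition 3 (Regular and stable states).** Let $E=\max_{0\le j\le\ell}(e(j)+\eta j)$. A state is *regular* if $E\le m+1$. A state with $\ell\ge t$ is *stable* if
$$I(\mathcal X_{a+t};\mathcal C_{a,b+t}\mid\mathcal C_{a,b})\le\eta .$$

At an irregular state, entropy grows slowly along the diagonal.

**Lemma 2 (Diagonal jump).** Suppose that the state is irregular and that $E$ is attained at $j$. Then $j\ge1$ and
$$\min\{F_j^\to,F_j^\uparrow\}\le(1+m/2+\eta)j .$$
If $2j\le\ell$, then also
$$F(a+j,b+j)-F(a,b)\le(m+2+2\eta)j .$$

*Proof.* The first claims follow from $e(0)=0$ and $e(j)+\eta j>0$.

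Lemma 1 and (4) give $N_{C\times C}(j)\le q^{E+m+o(1)}$. The rectangles in (5) are disjoint, and each has measure $q^{-F_j^\to-F_j^\uparrow+o(1)}$. Their number is therefore at most
$$q^{F_j^\to+F_j^\uparrow-j+E+m+o(1)}.$$
Each intersection $A\cap B$ meets $O(q^j)$ cells of $\mathcal C_{a+j,b+j}$. Summing over the cells $C$ shows that the increment of $F$ is at most
$$F_j^\to+F_j^\uparrow+E+m+o(1)=(m+2+2\eta)j-E+m+o(1).$$
Since $E>m+1$, the claim follows. ∎

The next lemma produces incidences on the correct side.

**Lemma 3 (Reaching inside a cell).** Suppose that the state is regular and stable. If it is active, suppose also that
$$H(\mathcal X_{a+1}\mid\mathcal C_{a,b})\ge m-1+2\eta. \tag{6}$$
Then some member of $C$ reaches a fraction at least $q^{-\ell-m-2}$ of $C$.

*Proof.* Let $\mathcal L=\mathcal C_{a,b}\vee\mathcal C_{a,b+t}$. The $x$-cube of $C$ consists of $q^m$ subcubes of side $q^{-a-1}$. To at least half of the members $\omega\in C$ we assign a subcube $T(\omega)$ with two properties. It is met by the cell $\mathcal L(\omega)$, and every $x'\in T(\omega)$ satisfies the second inequality of (2). In an inactive state, the subcube containing $x$ will do.

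*Choosing the side.* Suppose that the state is active, so that $w<n/2$. By stability and (6), each cell of $\mathcal L$ occupies at least $q^{m-1+\eta-o(1)}$ subcubes.

Call an occupied subcube *interior* if each axis-parallel row through it has at least $2m$ occupied subcubes on each side. At most $4m^2q^{m-1}$ occupied subcubes are not interior. By uniformity, all but a fraction $q^{-\eta+o(1)}$ of the members lie in interior subcubes.

For such a member, choose a coordinate $i$ with $|u_i|=\|u\|_\infty$. Let $T(\omega)$ be an occupied subcube at least $2m$ steps along that row, in the direction of $-u_i$. For $x'\in T(\omega)$,
$$u\cdot(x'-x)\le-m\|u\|_\infty q^{-a-1}\le-mq^{-w-a-2}\le-mq^{-2a}\le-\|x'-x\|^2 .$$

*Initial estimate.* Let $G$ be the set of pairs in $C\times C$ with $x'\in T(\omega)$. It is a disjoint union of at most $q^m$ product sets.

By uniformity, the part of $\mathcal L(\omega)$ in $T(\omega)$ is a fraction at least $q^{-m-o(1)}$ of $\mathcal L(\omega)$. It therefore meets at least $q^{H(\mathcal X_{a+t}\mid\mathcal L)-m-o(1)}$ cells of $\mathcal C_{a+t,b}$. Each of these cells lies in $C$ and has its $x$-coordinates in $T(\omega)$. By (3), each has $\mu$-measure at least $q^{-H(\mathcal X_{a+t}\mid\mathcal C_{a,b})-t-o(1)}$.

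Stability shows that their total measure is at least $q^{-t-m-\eta-o(1)}$. By (5),
$$N_G(t)\ge q^{-m-1}.$$

*Passing to the finest scale.* The difference $\hat\psi(q^{-\ell}\lambda)-\hat\psi(q^{-t}\lambda)$ vanishes for $|\lambda|>q^\ell$ and is $O(\min\{1,q^{-t}|\lambda|\})$. Regularity and Lemma 1, applied to each product set, give
$$|N_G(\ell)-N_G(t)|\le O\Bigl(q^{-t}+\sum_{j=1}^{\ell}\min\{1,q^{j-t}\}\,q^{3m+1-\eta j}\Bigr)\le q^{3m+1-\eta t+o(1)} .$$
Since $\eta t\ge4m+3$, we obtain $N_G(\ell)\ge q^{-m-1}/2$.

The function $\psi$ decays faster than every power, so pairs with $|\Phi|>q^{1-\ell}$ contribute negligibly. Thus the pairs in $G$ with $|\phi|\le q^{1-n}$ have measure at least $q^{-\ell-m-2}$. They all satisfy (2), and averaging over $\omega$ finishes the proof. ∎

**Lemma 4 (Terminal cells).** If $\ell=0$, some member of $C$ reaches a fraction at least $q^{-\frac{m-1}2(n-w-a)_+-o(1)}$ of $C$.

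*Proof.* All pairs satisfy the first inequality of (2), so we may assume that the state is active. Put $\tau=q^{a+w-n}$.

From each $X$, travel in direction $-u$ until reaching a point $z$ on the sphere of radius $3\sqrt m$ about the origin. Then $2\sqrt m\le\|X-z\|\le4\sqrt m$. Cover the sphere by $O(\tau^{-(m-1)/2})$ balls of radius $\sqrt\tau$, and keep the members whose $z$ lies in the most popular ball. Let $z_0$ be its center.

Choose a remaining member whose $X$ is farthest from $z_0$. For any remaining $X'=X+\Delta$ we have $(X-z_0)\cdot\Delta\le-\|\Delta\|^2/2$. Hence
$$(X-z)\cdot\Delta\le\sqrt\tau\,\|\Delta\|-\|\Delta\|^2/2\le\tau-\|\Delta\|^2/4 .$$
Since $X-z$ points along $u$, and $q^{-w-1}<\|u\|\le\sqrt m\,q^{-w}$,
$$u\cdot(x'-x)+\|x'-x\|^2\le\|u\|q^{-a}\Bigl(\tau-\frac{\|\Delta\|^2}{16\sqrt m}\Bigr)+q^{-2a}\|\Delta\|^2\le\sqrt m\,q^{-n}\le\delta .$$
∎

### C. The Incidence Theorem

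**Theorem 1 (One-sided incidences).** Let $d\ge2$ and
$$\gamma=\max\Bigl\{\frac{3d+1}4,\ d-\frac12\Bigr\}.$$
For every $\zeta>0$ and all $\delta<\delta_0(d,\zeta)$, every nonempty family $\Omega$ of at most $\delta^{-2d}$ tuples has a member that reaches at least $\delta^{\gamma+\zeta}|\Omega|$ members. If all members have $u=0$, one may take $\gamma=(3d+1)/4$. If all have $\|u\|_\infty=1$, one may take $\gamma=d-1/2$.

*Proof.* Let $C_1$ be a large constant depending only on $m$, and take $\eta$ small in terms of $C_1$ and $\zeta$. Define
$$V(a,b)=\Bigl(1+\frac m2+C_1\eta\Bigr)\ell+\Bigl(\frac{m-1}2(n-w-a)+\eta n\Bigr)\mathbf 1_{\{a<n-w\}} .$$
This function is nonincreasing in $a$ and $b$. Let $(a_*,b_*)$ minimize $F+V$ over all states, and let $W$ be the minimum.

Comparison with the state $(w+2,0)$ gives
$$W\le n+\frac m2(n+w)+\frac{m-1}2(n-2w)+O(\eta n).$$
The main term is affine in $w$. It equals $(d-\frac12)n$ at $w=0$ and $\frac{3d+1}4n$ at $w=n/2$. It therefore suffices to find a member that reaches a fraction $q^{-W-O(\eta n)}$ of $\Omega$.

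*Reduction.* If $n-a_*-b_*\le\eta n$, move to $(n-b_*,b_*)$ and apply Lemma 4. So assume $n-a_*-b_*>\eta n$.

If the minimizer is active, then $n-w-a_*>\eta n/(m+2)$. Otherwise, moving to $a=n-w$ would lower $V$ by at least $\eta n$ and raise $F$ by less. Consequently, every pair obtained by increasing $a_*$ and $b_*$ by $O(R/\eta)$ is a state with $\ell\ge t$. It is active exactly when the minimizer is.

Call a state *near* if it is obtained by increasing $a_*$ and $b_*$ by at most $R$. If Lemma 3 applies at a near state, we are done, because $F+\ell\le W+O(R)$ there. Suppose that it applies at none. We construct a state with $F+V<W$.

At a near state, $F+V\le W+O(R)$. If that state is irregular, the first bound of Lemma 2 gives a move in one coordinate that lowers $F+V$ by at least $\eta j$. Minimality forces $j=O(R/\eta)$, so the diagonal bound of Lemma 2 also applies.

*Choosing a staircase.* Let $k=m$ if the minimizer is active and $k=1$ otherwise. Consider the $K$ disjoint staircases
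$$\Gamma_\sigma=\{(a,b):\ b\ge b_*,\ \ 0\le(a-a_*)-k(b-b_*)-\sigma\le k\},$$
where $\sigma=0,\,k+1,\dots,(K-1)(k+1)$.

For fixed $a$, let $h(b)=H(\mathcal X_{a+t}\mid\mathcal C_{a,b})\in[0,mt]$. The mutual information in Definition 3 equals $h(b)-h(b+t)+o(1)$. Its sum over $b$ is at most $mt^2+o(1)$, so each column contains at most $2mt^2/\eta$ unstable states. By the choice of $K$, some staircase contains at most $\eta R$ unstable states with $a<a_*+R$.

*Walking along it.* Start at $(a_*+\sigma,b_*)$ and stop as soon as $a\ge a_*+R$. At an irregular state, jump by $(kj,j)$, with $j$ from Lemma 2. At a regular state, take the next unit step of the staircase.

Jumps preserve the position within the staircase's period. The unit steps therefore form cycles of $k$ horizontal steps and one vertical step. Put $c=k(m+1)+1$. The increments of $F$ are bounded as follows.

- A jump is a diagonal jump followed by $(k-1)j$ horizontal steps. It costs at most $(c+2\eta)j+o(1)$.
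- Unit steps from unstable states cost $O(\eta R)$ in total.
- In the inactive case there are no other unit steps, since Lemma 3 would apply.
- In the active case, (6) fails at every regular stable state of the walk. By (3), a horizontal step from such a state costs at most $m+2\eta$. A cycle of steps from such states costs at most $m(m+2\eta)+m+1+o(1)=c+2m\eta+o(1)$.

Let $N$ be the total increase in $b$. Then $N\ge R/(3m)$, and $a-a_*\ge kN$ at the end. Including the initial move by $\sigma=O(K)$, the total increase in $F$ is at most
$$(c+O(\eta))N+O(K+\eta R)=(c+O(\eta))N .$$

Meanwhile $V$ decreases by at least $(c+2C_1\eta)N$. In the inactive case this follows from $2(1+m/2)=c$. In the active case it follows from
$$(m+1)\Bigl(1+\frac m2\Bigr)+\frac{m(m-1)}2=m^2+m+1=c .$$
The implied constants do not depend on $C_1$. For large $C_1$, the final state has $F+V<W$, a contradiction. ∎

Theorem 1 strengthens the minimal distance theorem of [4] from lines to rays.

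**Corollary 1 (Rays).** Suppose that $N$ points of $[0,1]^2$ each emit a ray whose distance from every other point exceeds $\delta$. Then $N\le\delta^{-3/2-o(1)}$, and the exponent is sharp.

*Proof.* The points are $\delta$-separated, so $N=O(\delta^{-2})$. After rotating the square, at least a quarter of the rays point to the right with slopes in $[-1,1]$. Apply Theorem 1 to these with $u=-1$ and tolerance $\delta/3$.

Condition (2) implies $x'-x\ge-\delta/3$ and places $(x',y')$ within $\delta$ of the ray. Each member thus reaches only itself, which gives the bound. Sharpness follows from the construction for lines in [5]. ∎

## V. Task-Space Complexity

### A. Upper Bounds

Split $\Theta$ into finitely many classes of diameter at most $\min\{r,1\}$. Within a class, Assumption 1 gives
$$D(\theta;\theta+h)\le\bar D(\theta;\theta+h):=\max_{\pi\in\Pi(\theta)}(-g_\pi\cdot h)+\frac\beta2\|h\|^2 .$$

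**Proposition 1 (One controller).** If $P=1$, then $\mathsf{Comp}_\varepsilon=O(\varepsilon^{-d/2})$.

*Proof.* Write $g_\theta$ for the gradient at source $\theta$. Divide each class into $O(\varepsilon^{-d/2})$ groups, in each of which $g_\theta+2\beta\theta$ lies within $\sqrt{\beta\varepsilon}$ of a fixed vector $z$.

Put $f(\theta)=\beta\|\theta\|^2-z\cdot\theta$. For $\theta$ and $\theta+h$ in one group,
$$\bar D(\theta;\theta+h)\le f(\theta+h)-f(\theta)+\sqrt{\beta\varepsilon}\,\|h\|-\frac\beta2\|h\|^2\le f(\theta+h)-f(\theta)+\frac\varepsilon2 .$$
A source at which $f$ is within $\varepsilon/2$ of its supremum over the group covers the group. ∎

**Theorem 2 (Two controllers).** If $P=2$ and $d\ge2$, then
$$\mathsf{Comp}_\varepsilon\le\varepsilon^{-\max\{(3d+1)/4,\ d-1/2\}-o(1)} .$$
If the two gradients are linearly dependent at every source, the exponent may be taken to be $(3d+1)/4$.

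*Proof.* At each source, choose a hyperplane through the origin orthogonal to the difference of the gradients. If they are linearly dependent, choose it orthogonal to both. A singleton ensemble is treated as a repeated member.

Refine the classes according to the largest coordinate of the normal, and move that coordinate to the last position. The hyperplane is then $\{(\xi,s\cdot\xi)\}$ with $s\in[-1,1]^m$. Translate each class into $[-1,1]^d$.

Write $h=(\xi,s\cdot\xi)+(0,\phi)$. Both gradients act identically on the first summand. Therefore, for a large constant $C=C(d,L,\beta)$,
$$\bar D(\theta;\theta+h)\le C\bigl(u\cdot\xi+\|\xi\|^2+|\phi|\bigr), \tag{7}$$
where $u=u(\theta)\in[-1,1]^m$ vanishes in the dependent case. With $\delta=\varepsilon/(4C)$, reaching implies $\bar D\le\varepsilon/2$.

Choose an $\varepsilon/(2L+2\beta)$-net in each class, with $O(\varepsilon^{-d})$ points. Apply Theorem 1 repeatedly to the net points not yet reached. Each selected source reaches a fraction $\delta^{\gamma+\zeta}$ of them, so $O(\varepsilon^{-\gamma-\zeta}\log(1/\varepsilon))$ sources reach the whole net. Since $\bar D$ is $(L+\beta)$-Lipschitz in the target, these sources cover the class. ∎

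### B. Lower Bounds

A lower bound must account for every possible source. The next construction uses a product set, so that sources away from it can be given an axis-parallel flat.

**Lemma 5 (A sparse flat through every point).** Let $1\le k\le d$ and $\gamma<d-(d-k)2^{-k}$. For all small $\delta$ there is $\mathcal E\subset[0,1]^d$ with $|\mathcal E|\ge\delta^{-\gamma}$ and the following property. Every $\theta\in\mathbb R^d$ has vectors $v_1,\dots,v_k\in[0,1]^d$ for which at most one $p\in\mathcal E$ satisfies
$$\max_i|v_i\cdot(p-\theta)|\le\delta .$$

*Proof.* Fix a large integer $N$ and put $\Lambda=3kN$. For a large integer $b$, define
$$n_i=b^{2^{i-1}},\qquad W_i=\Lambda^{k-i}b^{2^k-2^i},\qquad B=8dN\Lambda^kb^{2^k}.$$

*Digits.* Consider tuples $\alpha=(\alpha_1,\dots,\alpha_k)$ with $\alpha_i\in\{1,\dots,n_i\}^N$. There are $b^{(2^k-1)N}$ tuples and at most $(Nb^{2^k})^{k^2}$ Gram matrices. Let $\mathcal A$ be a largest class with a common Gram matrix. Then $|\mathcal A|\ge c\,B^{(1-2^{-k})N-k^2}$, where $c>0$ is independent of $b$.

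Put $z_i=\sum_{j\ge i}W_j\alpha_j$ and $z_{k+1}=0$. Since $W_jn_j=W_{j-1}/\Lambda$, we have $\|z_{i+1}\|\le W_i/3$. In particular, the entries of $z_i$ lie in $[0,2W_in_i]$.

Suppose that $\alpha,\alpha'\in\mathcal A$ agree before index $i$, and let $\Delta=\alpha_i'-\alpha_i$. Equality of the Gram matrices gives
$$\alpha_i\cdot(z_1-z_1')=\Delta\cdot z_i'=\tfrac12W_i\|\Delta\|^2+\Delta\cdot z_{i+1}'. \tag{8}$$
This integer is zero if $\Delta=0$ and positive otherwise.

*Points.* Encode the digits in opposite orders:
$$x(\alpha)=\sum_{j=1}^Nz_{1,j}B^{j-1-N},\qquad s_i(\alpha)=\sum_{j=1}^N\alpha_{i,j}B^{-j}.$$
Both numbers lie in $[0,1)$. Let
$$\mathcal E=x(\mathcal A)^{d-k}\times\bigl(B^{-N}\mathbb Z\cap[0,1)\bigr)^k .$$
To a point $p$ built from $\alpha^1,\dots,\alpha^{d-k}$, assign
$$v_i(p)=\bigl(s_i(\alpha^1),\dots,s_i(\alpha^{d-k}),\mathbf e_i\bigr),$$
where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^k$.

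We claim that points built from different data satisfy
$$\max_i|v_i(p)\cdot(p-p')|\ge B^{-N-1}/2. \tag{9}$$
If all their tuples agree, one of the last $k$ coordinates gives this. Otherwise let $i$ be the least index at which some pair of tuples differs. The first $d-k$ coordinates contribute
$$B^{-N-1}\sum_{|j|<N}c_jB^j,$$
where the $c_j$ are integers with $|c_j|\le2dNW_in_i^2\le B/4$. By (8), $c_0\ge1$.

The terms with $j>0$, and the last $k$ coordinates, contribute multiples of $B^{-N}$. The terms with $j<0$ total at most $B^{-N-1}/2$ in absolute value. This proves (9), and it shows that different data give different points.

Take $b$ largest with $B^{-N-1}\ge4(d+1)\delta$. Then $B^{N+1}\asymp1/\delta$ and
$$|\mathcal E|\ge c^{d}B^{N(d-(d-k)2^{-k})-dk^2}.$$
This exceeds $\delta^{-\gamma}$ if $N$ is large enough and $\delta$ is small.

*Arbitrary sources.* If some coordinate of $\theta$ is farther than $\delta$ from the corresponding factor of $\mathcal E$, let every $v_i$ be that coordinate vector. Otherwise some $p\in\mathcal E$ has $\|p-\theta\|_\infty\le\delta$. Take $v_i=v_i(p)$. By (9), every other point $p'$ has $\max_i|v_i\cdot(p'-\theta)|\ge2(d+1)\delta-d\delta>\delta$. ∎

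**Theorem 3 (Set-point tracking).** Let $1\le P\le d+1$, $\Theta=[0,1]^d$ and $J(\theta,\pi)=-\|\theta-\pi\|^2$ for $\pi\in\mathbb R^d$. For every $\zeta>0$ there are ensembles satisfying Assumption 1 such that, for all small $\varepsilon$,
$$\mathsf{Comp}_\varepsilon\ge\varepsilon^{-d+(d+1-P)2^{-P}+\zeta}.$$

*Proof.* Put $k=P-1$ and take $\gamma$ slightly below $d-(d-k)2^{-k}$. For each large $j$, let $\rho=2^{-j}$. In the layer $1/(j+1)\le\theta_1<1/j$, place at least $c\rho^{-d}/j^2$ disjoint cubes of side $5\rho$.

In the concentric subcube of side $\rho$ of each cube, mark a copy $\theta_0+\rho\mathcal E$. Here $\mathcal E$ comes from Lemma 5 with $\delta=k\rho$. For $k=0$, let $\mathcal E$ be one point.

For a source $\theta$ in such a cube, take the vectors $v_1,\dots,v_k$ assigned to $(\theta-\theta_0)/\rho$. Put $v_0=-\sum_{i\ge1}v_i$ and
$$\Pi(\theta)=\{\theta+v_0,\dots,\theta+v_k\}.$$
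At every other source let $\Pi(\theta)=\{\theta\}$. Assumption 1 holds with $\beta=2$.

The loss of $\theta+v_i$ at $\theta+h$ is $\|h\|^2-2v_i\cdot h$. Suppose that all these losses are at most $\rho^2$. Averaging gives $\|h\|\le\rho$. Moreover, the numbers $v_i\cdot h$ are at least $-\rho^2/2$ and sum to zero, so $|v_i\cdot h|\le k\rho^2$.

At tolerance $\rho^2$, a marked point of layer $j$ can thus be covered only from its own cube. By Lemma 5, each source covers at most one such point. Hence
$$\mathsf{Comp}_{\rho^2}\ge c'\rho^{-d-\gamma}/j^2 .$$
Monotonicity extends the bound to all small $\varepsilon$. The exponent $(d+\gamma)/2$ can be made arbitrarily close to $d-(d+1-P)2^{-P}$. ∎

**Corollary 2 (Sharp exponents).** We have $\kappa(d,1)=d/2$, $\kappa(d,P)=d$ for $P\ge d+1$, and
$$\kappa(2,2)=\frac74,\qquad\kappa(3,2)=\frac52 .$$
For $d\ge4$, we have $(3d+1)/4\le\kappa(d,2)\le d-1/2$. For pairs with parallel gradients, the worst-case exponent is $(3d+1)/4$ in every dimension $d\ge2$.

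*Proof.* Combine Proposition 1 with Theorems 2 and 3. For $P=2$, the ensembles of Theorem 3 have opposite gradients. ∎

**Remark 1 (Volume does not predict complexity).** Let $P=2$ and let $\Theta$ be a cube. By (7), a source at distance at least $\sqrt\varepsilon$ from the boundary covers all displacements with $u\cdot\xi\le0$, $\|\xi\|\le c\sqrt\varepsilon$ and $|\phi|\le c\varepsilon$. Its tolerance set therefore has volume at least $c'\varepsilon^{(d+1)/2}$.

Dividing the volume of $\Theta$ by this quantity suggests exponents $3/2$ and $2$ for $d=2,3$. The true exponents are larger because all tolerance sets can nearly avoid the same large set of targets.

### C. Random Source Selection

The greedy algorithm of [1] trains every candidate before selecting. The bound of Theorem 2 can be attained without doing so.

**Corollary 3 (Training only selected sources).** In each class, repeatedly draw a uniformly random net point that is not yet reached. Train its ensemble and remove the points that it reaches. The expected number of sources trained satisfies the bound of Theorem 2.

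*Proof.* Let $U$ be the current set of unreached points and put $p=\delta^{\gamma+\zeta}$. At least half of $U$ reach at least $p|U|/2$ points each. Otherwise Theorem 1, applied to the remaining points, gives a contradiction.

Each draw therefore multiplies the expected size of $U$ by at most $1-p/4$. The expected number of draws is $O(p^{-1}\log(1/\varepsilon))$. ∎

## VI. Conclusion

We determined the worst-case growth of task-space complexity for two controllers per source in dimensions two and three. The exponents are $7/4$ and $5/2$, and quadratic tracking on a cube attains them. They arise from an incidence problem in which each source covers only one side of itself.

These are worst-case statements. The hard ensembles depend discontinuously on the source, and we do not claim that a typical training procedure produces them.

The formula $\kappa(d,P)=d-(d+1-P)2^{-P}$ agrees with every case determined here. We have not proved the matching upper bound for $P=2$ and $d\ge4$, or for $3\le P\le d$.
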